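\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Confidence Regions for Oracle Prediction Sets\\ That Are Nearly Optimal at Every Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an outcome is known only to lie in a reported interval, the oracle prediction set is the smallest set that contains it with probability $1-\alpha$ under every censoring mechanism. Liu, de Paula and Tamer (2025) estimate this set consistently and leave inference on it as an open problem. We construct a confidence region for the oracle prediction interval that is valid in finite samples under every distribution. For $\alpha<1/2$ it is also nearly optimal at every distribution: each interval it retains is the exact oracle of a distribution within squared Hellinger distance $O(\log^2 n/n)$ of the truth. No valid method can reliably exclude such an interval from a sample smaller by a factor of order $\log^2 n$, and we prove that this factor is sharp. The result extends to multivariate and other set-valued outcomes. For prediction sets of unrestricted shape, we show that the optimal, possibly randomised, sets at all coverage levels are level sets of one identified density. This gives a likelihood ratio region with distribution-free critical values and a similar optimality property. We derive consequences for rates of convergence, the number of components of the oracle, and inference given covariates.
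\end{abstract}

\section{Introduction}

A prediction interval computed from bracketed data is itself an estimate. Suppose that a survey records income only as a range $[Y^L,Y^U]$, or that a job advert posts a salary band. \citet{ldt} show that the smallest set guaranteed to contain the outcome with probability $1-\alpha$ is the smallest set containing the whole bracket with that probability. They call it the \emph{oracle prediction set}, estimate it consistently, and compare the estimates across cities and education groups. Such comparisons raise questions that consistency does not answer. Which other sets are compatible with the data? Does the oracle really have two components? Conformal calibration does not answer them either, since it controls the coverage of a future outcome and does not locate the oracle. Their conclusion lists inference on the prediction set as an open problem. This paper solves that problem for the oracle interval and extends the solution to more general sets.

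If $Y$ were Gaussian and exactly observed, the $95\%$ oracle would be the mean plus or minus $1.96$ standard deviations, and textbook methods would give a confidence region of diameter of order $n^{-1/2}$. Without a parametric model there is no single rate. For smooth distributions, the shortest sample interval has length accurate to $n^{-1/2}$ but location accurate only to $n^{-1/3}$. With fixed brackets, the oracle can typically be recovered exactly, yet at some levels it depends discontinuously on the distribution. Survey data mix exact answers, heaping and brackets. A method tuned to one regime is therefore of limited use, and so is a minimax benchmark.

We use a benchmark that is specific to each distribution. Let $P$ be the law of the brackets, and let $d(P,C)$ be the squared Hellinger distance from $P$ to the laws under which $C$ is an oracle. If $d(P,C)$ is much smaller than $1/n$, no valid confidence region can reliably exclude $C$, even one designed with $P$ in mind. Our main result is that a single explicit region $\mathcal R_n$ excludes almost everything else. For $\alpha<1/2$ and \emph{every} $P$, with the prescribed probability,
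\begin{equation}\label{eq:intro}
\{\text{oracle intervals of }P\}\ \subseteq\ \mathcal R_n\ \subseteq\ \Big\{C:\ d(P,C)\le K\,\frac{\log^2 n}{n}\Big\}.
\end{equation}
We assume no density, smoothness, uniqueness or separation, and nothing about the censoring. We also show that no valid region can replace $\log^2n$ by a quantity of smaller order. To our knowledge, \eqref{eq:intro} is new even for exactly observed outcomes. The argument extends to multivariate brackets, to incomplete models with finitely many outcomes, and to unions of intervals when the brackets have a minimum width.

Sets of unrestricted shape need a different idea. The level sets of the latent density are not identified \citep[Proposition 1]{ldt}. We show, however, that one particular member of the identified set has level sets that are optimal at all coverage levels, with randomisation on flat pieces. A likelihood ratio statistic for the hypothesis that a given set is optimal is then dominated by a statistic of uniform random variables. Inverting the test gives a region that satisfies an analogue of \eqref{eq:intro}, with one logarithm and a factor that adapts to the complexity of $P$.

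\subsection*{Literature review}

For exact data, the asymptotics of the shortest interval are due to \citet{grubel} and \citet{kp}. \citet{cjn} give a bootstrap for cube-root problems. \citet{mp} and \citet{cgw} construct asymptotic confidence regions for level sets of smooth densities. These results require regularity conditions. \citet{sn}, \citet{gao} and \citet{ohn} study the volume or shape error of an estimated minimum-volume set, which is a different question from confidence statements about the oracle.

The closest finite-sample work is \citet{tk}. They build valid confidence sets for M-estimation by comparing empirical risks, and bound the diameters under curvature conditions. Our first region is also a risk comparison, and its validity follows from a classical Vapnik--Chervonenkis inequality. The new step is the converse: every candidate that survives the comparison can be made exactly optimal by a small change of the distribution.

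The Hellinger benchmark comes from Le Cam and from \citet{dl}. \citet{clx} use a distribution-specific benchmark for confidence intervals under shape constraints. \citet{cv} ask when two-point rates can be attained in location estimation, and find that the answer depends on the shape class. Our proof uses the fact that threshold classes have a bounded capacity function in the sense of \citet{alexander}.

The least favourable density in Section~\ref{sec:general} is an instance of the phenomenon discovered by \citet{hs}, which \citet{kz} apply to tests in incomplete models. On finite spaces it is the lexicographically optimal base of \citet{fujishige} and the balanced load of \citet{hajek}. \citet{gollapudi} use the associated nested sets for conformal prediction on graphs. We give a direct proof of the version that we need. The clipping of likelihood ratios follows \citet{huber}, and bounded transforms of likelihood ratios with simple level sets appear in \citet{bb}. Our contribution in that section is the confidence region and its accuracy.

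\subsection*{Outline}

Section~\ref{sec:setup} defines the target and the benchmark. Section~\ref{sec:interval} treats the oracle interval and threshold families, and Section~\ref{sec:general} treats sets of unrestricted shape. Section~\ref{sec:conseq} gives consequences and Section~\ref{sec:conclusion} concludes. Proofs are in the Appendix.

\section{Setup and definitions}\label{sec:setup}

We observe $n\ge2$ independent \emph{reports} $S_i=[Y_i^L,Y_i^U]$ with common law $P$ and empirical law $P_n$. An exact observation is a report with equal endpoints. Covariates are held fixed until Section~\ref{sec:conseq}. We write $q=1-\alpha$ for the coverage level, $\mu$ for Lebesgue measure, and $Pg=\int g\,dP$. The confidence level is $1-\delta$ with $0<\delta<1/2$. The letters $K$ and $c$ denote positive absolute constants whose values may change.

For a set $C$, let
\[
E_C=\{S\subseteq C\},\qquad T_P(C)=P(E_C).
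\]
When $C$ is a finite union of closed intervals, $T_P(C)$ is the smallest probability that $C$ covers the latent outcome, over all censoring mechanisms \citep[Lemma 2]{ldt}.

\begin{definition}[Oracle]\label{def:oracle}
Let $\mathcal C$ be a class of candidate sets. A set $C\in\mathcal C$ is an \emph{oracle} for $P$ at level $q$ if $T_P(C)\ge q$, and $T_P(D)<q$ for every $D\in\mathcal C$ with $\mu(D)<\mu(C)$.
\end{definition}

The class of compact intervals gives the oracle prediction interval of \citet{ldt}, which is the target in both of their empirical applications. Finite unions of compact intervals give their oracle prediction set.

\begin{definition}[Honest region]
A data-dependent collection $\mathcal R\subseteq\mathcal C$ is \emph{honest} at level $q$ if, for every $P$ and every oracle $C$ for $P$ at level $q$, we have $\Pr_P(C\in\mathcal R)\ge1-\delta$.
\end{definition}

Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, and define
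\[
d_q(P,C)=\inf\{H^2(P,P'):\ C\text{ is an oracle for }P'\text{ at level }q\}.
\]
Le Cam's two-point argument shows that this quantity limits every honest region.

\begin{lemma}\label{lem:lecam}
If $\mathcal R$ is honest at level $q$ and uses $n'$ observations, then for every $P$ and $C$,
\[
\Pr\nolimits_P(C\in\mathcal R)\ge1-\delta-\sqrt{n'\,d_q(P,C)}.
\]
\end{lemma}

There is no general reason for this bound to be attainable. It describes a test between two known distributions, whereas a confidence region must work without knowing either of them.

\section{Inference for the oracle prediction interval}\label{sec:interval}

An oracle $C$ has coverage at least $q$, and every smaller candidate $D$ has coverage below $q$. In particular, replacing $C$ by $D$ gains less probability than it loses. We test these three facts on the square-root scale. For intervals put $m=2$, and let
\begin{equation}\label{eq:eta}
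\eta=2\sqrt{\frac{2m\log(2n+1)+\log(8/\delta)}{n}}.
\end{equation}
The region $\mathcal R_n(q)$ consists of all $C\in\mathcal C$ such that $\sqrt{P_n(E_C)}\ge\sqrt q-\eta$ and, for every $D\in\mathcal C$ with $\mu(D)<\mu(C)$,
\begin{equation}\label{eq:region}
\sqrt{P_n(E_D)}\le\sqrt q+\eta,\qquad
\sqrt{P_n(E_D\setminus E_C)}\le\sqrt{P_n(E_C\setminus E_D)}+2\eta .
\end{equation}
Both inequalities become harder to satisfy as $D$ grows. To check a given interval $C$, it therefore suffices to try the $n$ windows $D=[Y_i^L,\,Y_i^L+\mu(C))$.

\begin{theorem}\label{thm:interval}
Let $\mathcal C$ be the compact intervals and let $0<\alpha<1/2$. There is a constant $K_\alpha$, depending only on $\alpha$, such that for every $P$, with probability at least $1-\delta$,
\[
\{C:\ C\text{ is an oracle for }P\text{ at level }q\}\subseteq\mathcal R_n(q)\subseteq
\Big\{C:\ d_q(P,C)\le K_\alpha\frac{\log n\,\log(n/\delta)}{n}\Big\}.
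\]
\end{theorem}

By Lemma~\ref{lem:lecam}, an honest region that uses at most $\delta^2n/\{K_\alpha\log n\log(n/\delta)\}$ observations retains each interval in the right-hand set with probability at least $1-2\delta$. The comparison holds candidate by candidate. It thus applies at once to the endpoints, the length and any other feature of the oracle.

The idea of the proof is as follows. A retained interval $C$ may be beaten by a continuum of shorter intervals, each by a statistically insignificant margin. All these defeats must be reversed by one perturbation of $P$. The reports \emph{gained} by different competitors can be disjoint, so we leave them alone. The reports \emph{lost} by a competitor always lie in the lower tail of $Y^L$ or the upper tail of $Y^U$ within $C$. We raise the probability of each report inside $C$ by a relative amount $\eta/\sqrt\tau$, suitably truncated, where $\tau$ is its tail rank. This reverses every defeat at a squared Hellinger cost of order $\eta^2\log n$.

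One logarithm pays for searching over competitors, and the other for the number of scales in the tails. Both are necessary.

\begin{theorem}\label{thm:lower}
Fix $\alpha\in(0,1)$ and $\delta$, and let $C=[0,3]$. For all sufficiently large $n$ and every honest region $\mathcal R$ for the oracle interval based on $n$ observations, there is a law $P$ such that
\[
d_q(P,C)\ge c\,\frac{\log^2n}{n}\qquad\text{and}\qquad\Pr\nolimits_P(C\in\mathcal R)\ge1-2\delta .
\]
\end{theorem}

We next go beyond interval censoring. Let reports range over a family $\mathcal S$ of subsets of any outcome space. For the rest of this section, $\mu$ may be any notion of volume that is monotone under inclusion.

\begin{definition}[Threshold family]
The pair $(\mathcal S,\mathcal C)$ is a \emph{threshold family of dimension $m$} if the following hold.
\begin{enumerate}
\item[(a)] There is a measurable map $\xi:\mathcal S\to[-\infty,\infty]^m$ and, for each $C\in\mathcal C$, a vector $\theta(C)$, such that $S\subseteq C$ if and only if $\xi(S)\le\theta(C)$ coordinatewise.
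\item[(b)] Each $C\in\mathcal C$ is a union of at most $m$ members of $\mathcal S$.
\end{enumerate}
\end{definition}

\begin{example}\label{ex:families}
\begin{enumerate}
\item[(a)] Intervals have $m=2$, with $\xi=(-Y^L,Y^U)$. Compact reports in $\R^p$, with boxes as candidates, have $m=2p$.
\item[(b)] The nonempty subsets of a finite outcome space $\mathcal Y$ have $m=|\mathcal Y|$, with $\xi_y=\one\{y\in S\}$. The report could be the set of equilibria of a game.
\item[(c)] Let $\mathcal S$ be the closed subintervals of $[0,1]$ of length at least $w>0$, and let $\mathcal C$ be their finite unions. Every report contains a multiple $z$ of $w$. For each such $z$ use two coordinates, equal to $(-Y^L,Y^U)$ if $z\in S$ and to $(-\infty,-\infty)$ otherwise. Then $m=2\lfloor1/w\rfloor+2$. An oracle in $\mathcal C$ is an oracle among all finite unions of compact intervals, because a component that cannot hold a report can be deleted.
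\end{enumerate}
\end{example}

\begin{theorem}\label{thm:threshold}
For a threshold family of dimension $m$, define $\mathcal R_n(q)$ as above. For every law $P$ on $\mathcal S$, with probability at least $1-\delta$, the following hold for all $q\in(0,1)$.
\begin{enumerate}
\item[(i)] $\mathcal R_n(q)$ contains every oracle for $P$ at level $q$.
\item[(ii)] If $\sqrt m\,\eta\le1/4$, each $C\in\mathcal R_n(q)$ is an oracle for some law $P'$ on $\mathcal S$ at some level $q'$, where
\[
H^2(P,P')\le Km\eta^2\log n,\qquad |q'-q|\le49\sqrt m\,\eta .
\]
\item[(iii)] If $m\alpha<1$ and $\eta\le c\,\alpha(1-m\alpha)m^{-3/2}$, the level need not move: each $C\in\mathcal R_n(q)$ satisfies
\[
d_q(P,C)\le Km\eta^2\Big\{\log n+\frac1{\alpha^2(1-m\alpha)}\Big\}.
\]
\end{enumerate}
\end{theorem}

\section{Inference for prediction sets of unrestricted shape}\label{sec:general}

Example~\ref{ex:families}(c) excludes exact reports and requires a known minimum width. We now remove both restrictions. It is useful to allow the prediction set to be randomised, as split conformal sets are.

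A \emph{rule} is a Borel function $\phi:\R\to[0,1]$, where $\phi(y)$ is the probability of including $y$. Its volume is $\mu\phi$, and its worst-case coverage is $T_P(\phi)=\mathbb E\inf_S\phi$. An \emph{oracle rule} at level $q$ minimises volume subject to $T_P(\phi)\ge q$. Define $d_q^\star(P,\phi)$ as we defined $d_q$, with oracle rules in place of oracles. Lemma~\ref{lem:lecam} holds for rules with the same proof.

A \emph{selection} is a random variable $Y$ with $Y\in S$ almost surely. A \emph{density} of a law $Q$ will mean a Borel function $f:\R\to[0,\infty]$ with $\mu\{f=\infty\}=0$ and $Q=f\mu$ on $\{f<\infty\}$. Every law has one. For a rule $\phi$ and a threshold $t>0$, let
\begin{align*}
S^\phi&=\{y\in S:\ \phi(y)=\textstyle\inf_S\phi\},\\
\mathcal Q(\phi,q,t)&=\{\text{laws }Q:\ Q\phi=q,\ \ Q\ge t\mu\text{ on }\{\phi>0\},\ \ Q\le t\mu\text{ on }\{\phi<1\}\}.
\end{align*}
Thus $S^\phi$ is the part of the report that is hardest for $\phi$ to cover. The set $\mathcal Q(\phi,q,t)$ consists of the laws for which $\phi$ is a highest-density rule with threshold $t$.

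\begin{theorem}\label{thm:levelset}
For every $P$ the following hold.
\begin{enumerate}
\item[(i)] There is a selection $Y^*$ whose law $Q^*$ has a density $f$ with $f(Y^*)=\inf_Sf$ almost surely. The density $f$ is determined by $P$ up to null sets.
\item[(ii)] For each $q$ with $Q^*\{f=\infty\}<q<1$, there are $t\in(0,\infty)$ and $\gamma\in[0,1]$ such that $\phi_q=\one\{f>t\}+\gamma\one\{f=t\}$ is an oracle rule and $Q^*\in\mathcal Q(\phi_q,q,t)$. For smaller $q$, the null set $\{f=\infty\}$ has coverage at least $q$.
\item[(iii)] A rule with $0<\mu\phi<\infty$ is an oracle rule at level $q\in(0,1)$ if and only if some selection lies in $S^\phi$ almost surely and has its law in $\mathcal Q(\phi,q,t)$ for some $t>0$. In that case $Y^*$ is such a selection.
\end{enumerate}
\end{theorem}

If $\mu\{f=t\}=0$ and $\{f>t\}$ is a finite union of intervals, then randomisation gains nothing, and every oracle prediction set in the sense of Definition~\ref{def:oracle} is an oracle rule. Otherwise an oracle rule can have strictly smaller volume.

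\begin{example}\label{ex:normal}
Let $S=[Z-w,Z+w]$, where $w>0$ and $Z$ has the standard normal distribution function $\Phi$. Let $t_0$ be the maximum of $\{2\Phi(z)-1\}/(2z+2w)$ over $z>0$, attained at $z_0$. Then $f(y)=t_0$ for $|y|\le z_0+w$, and $f(y)=\Phi'(|y|-w)$ elsewhere. Indeed, select the endpoint farther from zero when $|Z|>z_0$. The other reports can be spread uniformly over the central interval by Lemma 1 of \citet{ldt}, since $T_P(I)\le t_0\mu(I)$ for every interval $I$.
\end{example}

Part (iii) turns optimality into a hypothesis about a scalar random variable. Let $\mathcal H_j$ be the class of functions $h:\R\to[-1,1]$ for which every set $\{h\ge u\}$ is a union of at most $j$ intervals. With $\inf\varnothing=\infty$, define
\[
\Lambda_j(\phi,q,t)=\sup_{h\in\mathcal H_j}\Big\{\sum_{i=1}^n\inf_{S_i^\phi}h-n\log\sup_{Q\in\mathcal Q(\phi,q,t)}Qe^h\Big\}.
\]
For independent uniform variables $V_1,\dots,V_n$ on $(0,1)$, let $c_j$ be the $1-\delta/\{j(j+1)\}$ quantile of
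\[
W_j=\sup_{h\in\mathcal H_j}\Big\{\sum_{i=1}^nh(V_i)-n\log\int_0^1e^h\,d\mu\Big\}.
\]
These critical values depend only on $n$, $j$ and $\delta$. The region $\mathcal R_n^\star(q)$ consists of the rules $\phi$ with $0<\mu\phi<\infty$ for which some $t>0$ has $\mathcal Q(\phi,q,t)\neq\varnothing$ and $\Lambda_j(\phi,q,t)\le c_j$ for all $j$.

The accuracy of this region depends on the complexity of $P$, which the procedure does not need to know.

\begin{definition}[Complexity]
A law $P$ is \emph{monotone} on an open interval $J$ if $P(E+s)-P(E)$ is always nonnegative, or always nonpositive, as $E$ ranges over measurable families of reports and $s$ over positive shifts such that all reports in $E$ and $E+s$ lie in $J$. The class $\mathcal P_k$ consists of the laws that are monotone on each component of $\R\setminus\Gamma$, for some set $\Gamma$ of at most $k$ points.
\end{definition}

Reports that contain a point of $\Gamma$ are unrestricted. Hence a finite menu of brackets has finite complexity, as do arbitrary brackets of width at least $w$ in a bounded range. We may add exact reports with a piecewise monotone density, and heaping at finitely many values. Another case is $S=[Y-e_1,Y+e_2]$, where $Y$ has a piecewise monotone density and $(e_1,e_2)\ge0$ is independent of $Y$. In particular, Model A of \citet{ldt} lies in $\mathcal P_3$ at each covariate value.

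A rule has \emph{order} $M\ge1$ if it equals $(1-\gamma)\one_C+\gamma\one_{C'}$, where $0<\gamma<1$ and $C\subseteq C'$ are unions of at most $M$ bounded intervals. Ordinary sets have $C=C'$.

\begin{theorem}\label{thm:general}
For every $P$ the following hold.
\begin{enumerate}
\item[(i)] Each oracle rule of positive volume at level $q$ belongs to $\mathcal R_n^\star(q)$ with probability at least $1-\delta$. The rules $\phi_q$ of Theorem~\ref{thm:levelset} are covered simultaneously for all $q$ with this probability.
\item[(ii)] With probability at least $1-\delta$, for all $q$ and $M$, every $\phi\in\mathcal R_n^\star(q)$ of order $M$ satisfies
\[
d_q^\star(P,\phi)\le K\inf_{k\ge1}\Big\{\inf_{\bar P\in\mathcal P_k}H^2(P,\bar P)+\frac{(k+M)\log n+\log(1/\delta)}{n}\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Some dependence on complexity is unavoidable. Take exact uniform data on $[0,1]$, for which $[0,q]$ is an oracle rule. Split $[0,1]$ into $N$ equal cells and move the mass of each cell into a randomly chosen half. As $N\to\infty$ the resulting mixture cannot be distinguished from the uniform law with $n$ observations, so honest regions must retain $[0,q]$. Yet under each of these laws a set of volume at most $3q/4$ has coverage $\min(1,3q/2)$. Thus $d_q^\star$ stays bounded away from zero.
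\end{remark}

\section{Rates, components and covariates}\label{sec:conseq}

The region $\mathcal R_n(q)$ behaves very differently under different censoring schemes, with no change in its definition.

\begin{corollary}\label{cor:rates}
Fix $P$, $q$ and $\delta$. Each conclusion below holds with probability at least $1-\delta$ for all large $n$.
\begin{enumerate}
\item[(i)] \emph{(Smooth case.)} Let $\mathcal C$ be the compact intervals, and let $f$ and $t$ be as in Theorem~\ref{thm:levelset}(ii). Suppose that for $u$ near $t$ the set $\{f>u\}$ is an interval, whose length is Lipschitz and strictly decreasing in $u$. Let $C^*$ be the closure of $\{f>t\}$. Then, uniformly over $C\in\mathcal R_n(q)$,
\[
|\mu(C)-\mu(C^*)|=O\{(\log n/n)^{1/2}\},\qquad\mu(C\triangle C^*)=O\{(\log n/n)^{1/3}\}.
\]
\item[(ii)] \emph{(Fixed brackets.)} In any threshold family, suppose that $P$ has finite support, that the oracle $C^*$ is unique, and that $q$ is not one of the finitely many values of $T_P$. Then $\mathcal R_n(q)=\{C^*\}$.
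\item[(iii)] \emph{(Number of components.)} In Example~\ref{ex:families}(c), suppose that the oracle $C^*$ is unique, that $T_P(C^*)=q$, and that candidates with volume arbitrarily close to $\mu(C^*)$ can have coverage above $q$. Suppose also that $P(S\subseteq C^*,\,Y^L<y<Y^U)>0$ at every interior point $y$ of $C^*$. Then every member of $\mathcal R_n(q)$ has the same number of components as $C^*$.
\end{enumerate}
\end{corollary}

Part (i) applies to Example~\ref{ex:normal} when $q>2\Phi(z_0)-1$. Part (iii) addresses the question in \citet{ldt} about estimating the number of components. Counting components over $\mathcal R_n(q)$ gives a two-sided confidence set that is always valid in that model, and that shrinks to one value under the stated conditions. For exact data, the related number of modes admits only one-sided inference \citep{donoho}.

With discrete covariates, our results apply within each cell. For continuous covariates, condition on $X_1,\dots,X_n$ and let the reports be independent with $S_i\sim P_{X_i}$. The target is an oracle for $P_x$ at a given $x$. Some continuity is needed, and we assume that
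\begin{equation}\label{eq:smooth}
H(P_u,P_{u'})\le\omega(u,u')\quad\text{for all }u,u',
\end{equation}
where $\omega$ is a known metric. Let $\omega_1\le\dots\le\omega_n$ be the ordered values of $\omega(X_i,x)$. Let $N$ be the largest index with $N\omega_N^2\le\delta^2$, and suppose that $N\ge2$.

\begin{proposition}\label{prop:cov}
\begin{enumerate}
\item[(i)] Compute the regions from the $N$ observations nearest to $x$. Under \eqref{eq:smooth}, Theorems~\ref{thm:interval}, \ref{thm:threshold} and~\ref{thm:general} hold for $P_x$, with $n$ replaced by $N$ and probability $1-\delta$ replaced by $1-2\delta$.
\item[(ii)] Consider any region, based on all $n$ observations, that has coverage $1-2\delta$ whenever \eqref{eq:smooth} holds. If the true family satisfies \eqref{eq:smooth} with $\omega/2$, this region retains each $C$ with $d_q(P_x,C)<\delta^2/\{16(N+1)\}$ with probability at least $1-3\delta$. The same holds for rules and $d_q^\star$.
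\end{enumerate}
\end{proposition}

Thus $N$ is the effective sample size in both the upper and the lower bound. For $\omega(u,u')=\|u-u'\|^\beta$ on $\R^d$ with $\beta\le1$, and a design density that is continuous and positive at $x$, it is of order $n^{2\beta/(2\beta+d)}$.

\section{Conclusion}\label{sec:conclusion}

Inference on the oracle prediction interval needs no assumptions on the distribution or the censoring. At every distribution, deciding whether an interval is the oracle is harder than a test between two known laws by at most a factor $\log^2n$, and this factor is attained. For sets of unrestricted shape, a least favourable density restores the level-set description and leads to a comparable result.

Several questions remain. The constant in \eqref{eq:eta} is conservative, and we have not studied numerical performance or the efficient computation of $\mathcal R_n^\star$. We do not claim that the dependence on $m$, $k$ or $M$ is sharp. Finally, one case lies outside both Theorem~\ref{thm:threshold} and Theorem~\ref{thm:general}: a non-randomised oracle with several components, under arbitrarily narrow reports, at a level where randomisation strictly reduces volume.

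\appendix
\section{Proofs}

Where measurability is in doubt, failure probabilities are outer probabilities. We write $T$ for $T_P$.

\subsection{Proofs for Section~\ref{sec:setup}}

We use the following standard facts. Total variation distance is at most $H$. The quantity $H^2$ is subadditive over products and does not increase under a Markov kernel. For $|G|\le1$, the triangle and Cauchy--Schwarz inequalities give, with $H=H(P,P')$,
\begin{equation}\label{eq:hell}
\big|\sqrt{P'G^2}-\sqrt{PG^2}\big|\le H,\qquad|P'G-PG|\le2H\sqrt{PG^2}+H^2 .
\end{equation}
Square roots of finite measures are regarded as vectors in a Hilbert space, so that $H(P,P')=\|\sqrt P-\sqrt{P'}\|$.

\begin{proof}[Proof of Lemma~\ref{lem:lecam}]
If $C$ is an oracle for $P'$, then $\Pr_{P'}(C\in\mathcal R)\ge1-\delta$. The laws of the sample under $P$ and $P'$ differ by at most $\sqrt{n'}H(P,P')$ in total variation. Take the infimum over $P'$.
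\end{proof}

\subsection{Proofs for Section~\ref{sec:interval}}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
\emph{Validity.} Suppose a class of events has at most $s$ traces on any $2n$ points. The relative deviation inequality \citep[Theorem 5.1]{bbl} states that each of
\[
\sup_E\frac{P(E)-P_n(E)}{\sqrt{P(E)}},\qquad\sup_E\frac{P_n(E)-P(E)}{\sqrt{P_n(E)}}
\]
exceeds $\eta$ with probability at most $4se^{-n\eta^2/4}$. For the events $E_C$ and $E_C\setminus E_D$ we may take $s=(2n+1)^{2m}$. Hence, with probability at least $1-\delta$, all these events satisfy $|\sqrt{P_n(E)}-\sqrt{P(E)}|\le\eta$. We work on this event from now on.

If $C$ is an oracle and $\mu(D)<\mu(C)$, then $T(D)<q\le T(C)$, and so $P(E_D\setminus E_C)<P(E_C\setminus E_D)$. This proves (i).

\emph{Population inequalities.} Let $\sqrt m\,\eta\le1/4$ and fix $C\in\mathcal R_n(q)$. Call $D\in\mathcal C$ a \emph{competitor} if $\mu(D)<\mu(C)$, and write $\ell(D)=P(E_C\setminus E_D)$. Transferring the defining inequalities from $P_n$ to $P$ and squaring, we obtain for every competitor
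\begin{equation}\label{eq:pop}
T(C)\ge q-4\eta,\qquad T(D)\le q+5\eta,\qquad T(D)-T(C)\le8\eta\sqrt{\ell(D)}+16\eta^2 .
\end{equation}
The last bound is at most $18\eta\sqrt{\ell(D)+\eta^2}$.

\emph{The perturbation.} For a report $s\subseteq C$, define its tail rank
\[
\tau(s)=\min_{1\le j\le m}P\{S\subseteq C,\ \xi_j(S)\ge\xi_j(s)\}.
\]
It has two properties. First, $P(E_C\cap\{\tau\le u\})\le mu$, since each of the $m$ terms is at most $u$ with probability at most $u$. Therefore, for nonincreasing $g\ge0$,
\begin{equation}\label{eq:rank}
\int_{E_C}g(\tau)\,dP\le\int_0^1g(v/m)\,dv .
\end{equation}
Second, $\tau\le\ell(D)$ on $E_C\setminus E_D$. Indeed, if $s\not\subseteq D$ then $\xi_j(s)>\theta_j(D)$ for some $j$, and no report with $\xi_j(S)\ge\xi_j(s)$ lies in $D$.

Write $C=s_1\cup\dots\cup s_m$ with $s_i\in\mathcal S$, allowing repetitions. Let $\nu_0$ be the sum of unit point masses at these reports, and put
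\[
\kappa=\frac{19\eta}{\sqrt{\tau+\eta^2}}\one_{E_C},\qquad\nu=\kappa P+19\eta^2\nu_0,\qquad P'=\frac{P+\nu}{1+|\nu|},
\]
where $|\nu|$ is the total mass. The measure $\nu$ is carried by $E_C$. A competitor cannot contain $C$, so it fails to contain some $s_i$. With the second property of $\tau$, this gives
\[
\nu(E_C\setminus E_D)\ge\frac{19\eta\,\ell(D)}{\sqrt{\ell(D)+\eta^2}}+19\eta^2\ge19\eta\sqrt{\ell(D)+\eta^2}.
\]
By \eqref{eq:pop}, $T_{P'}(D)<T_{P'}(C)$ for every competitor.

\emph{Cost.} By \eqref{eq:rank},
\[
|\nu|\le38\sqrt m\,\eta+19m\eta^2\le43\sqrt m\,\eta,\qquad P\kappa^2\le361m\eta^2\log\Big(1+\frac1{m\eta^2}\Big).
\]
The vector $\sqrt{P'}$ is the projection of $\sqrt{P+\nu}$ on the unit ball. Hence
\[
H(P,P')\le\|\sqrt{P+\nu}-\sqrt P\|\le\tfrac12(P\kappa^2)^{1/2}+(19m\eta^2)^{1/2}.
\]
Since $\eta^2\ge1/n$, we get $H^2(P,P')\le Km\eta^2\log n$. Moreover, $T_{P'}(C)\ge T(C)\ge q-4\eta$, and $T_{P'}(D)\le q+5\eta+|\nu|$ for every competitor. So $C$ is an oracle for $P'$ at the level $q'=\min\{T_{P'}(C),\,q+6\eta+|\nu|\}$. This proves (ii).

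\emph{Restoring the level.} Put $b=1-m\alpha$ and $q_0=q-b/(2m)$. The hypothesis of (iii), with $c$ small, gives $|q'-q|\le\alpha b/(4m)$. Let $z_j$ be the lower $q_0$-quantile of $\xi_j$ under $P'$, and let $F=\{\xi\le z\}$. Then $P'(F)\ge1-m(1-q_0)=b/2$. Any candidate $D$ with $T_{P'}(D)\ge q_0$ has $\theta(D)\ge z$, and hence $F\subseteq E_D$. Define
\[
\lambda=\frac{q-q'}{1-q'},\qquad P''=(1-\lambda)P'+\lambda P'(\,\cdot\mid F).
\]
We have $|\lambda|\le2|q'-q|/\alpha\le b/(2m)\le P'(F)$, so $P''$ is a probability law even if $\lambda<0$.

If $T_{P'}(D)\ge q_0$, then $1-T_{P''}(D)=(1-\lambda)\{1-T_{P'}(D)\}$. For such $D$, which include $C$, we have $T_{P''}(D)\ge q$ exactly when $T_{P'}(D)\ge q'$. All other candidates have $T_{P''}(D)<q_0+|\lambda|\le q$. Thus $C$ is an oracle for $P''$ at level $q$. Finally, $H^2(P',P'')$ is at most the $\chi^2$ divergence, which is at most $\lambda^2/P'(F)\le Km\eta^2/(\alpha^2b)$. This proves (iii).
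\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:interval}]
Apply Theorem~\ref{thm:threshold} with $m=2$. If $\eta$ is too large for part (iii), the upper inclusion is trivial for large $K_\alpha$. Indeed, $C$ is an oracle for the point mass at the report $C$, so $d_q(P,C)\le2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{A law for which $C$ is an oracle.} Let $J=\lfloor\log_4n^{1/4}\rfloor$, $N=\lceil n^{1/4}\rceil$ and $p_j=4^jn^{-3/4}$. Place points $s_{ji}$, for $1\le j\le J$ and $0\le i\le2N$, in $[0,1]$ in lexicographic order, with $s_{10}=0$ and common spacing $2\zeta$. Define $P_0$ by the following reports.
\begin{itemize}
\item Each $A_{ji}=[s_{ji},\,s_{ji}+3-\zeta]$ with $i\ge1$ has mass $p_j$. None of these lies in $C$.
\item Let $B_1=C$ and $B_j=[s_{j0},2]$ for $2\le j\le J$. Choose their masses so that $B_1,\dots,B_j$ have total mass $p_j+1/n$ for each $j$.
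\item Give $[1,2]$ the mass that makes $T_{P_0}(C)=q$, and give $[-5,5]$ the remainder.
\end{itemize}
The first two groups have total mass $O(n^{-1/4})$, so $P_0$ is well defined for large $n$. An interval shorter than $3$ does not contain $B_1$, and it contains at most one $A_{ji}$. If it contains $A_{ji}$, it contains none of $B_1,\dots,B_j$. Its coverage is therefore at most $q-1/n$, and $C$ is an oracle for $P_0$.

\emph{Alternatives that cannot be detected.} Let $u_j^2=\log n/(16np_j)\le1$. For $\iota\in\{1,\dots,N\}^J$, obtain $P_\iota$ by multiplying the mass of $A_{j,2\iota_j-1}$ by $1+u_j$ and that of $A_{j,2\iota_j}$ by $1-u_j$, for every $j$. Let $\chi^2$ be the divergence of the uniform mixture of the $P_\iota^n$ from $P_0^n$. For independent uniform $\iota$ and $\iota'$,
\[
1+\chi^2=\mathbb E\Big(1+\sum_j2p_ju_j^2\one\{\iota_j=\iota_j'\}\Big)^n\le\Big(1+\frac{n^{1/8}}N\Big)^J\longrightarrow1 .
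\]
By honesty at $P_0$, for large $n$ some $P=P_\iota$ has $\Pr_P(C\in\mathcal R)\ge1-2\delta$.

\emph{Distance.} Put $D_j=A_{j,2\iota_j-1}$ and $G=\sum_j2^{-j}(\one_{E_{D_j}}-\one_{E_C})$, so that $|G|\le1$. If $C$ is an oracle for $P'$, then $P'G\le0$. On the other hand, $T(D_j)-T(C)=p_ju_j-1/n$, and so for large $n$,
\[
PG\ge\tfrac15Jn^{-3/8}\sqrt{\log n/n}.
\]
On the support of $P$, the function $G$ equals $2^{-j}$ at $D_j$, has modulus at most $2^{1-j}$ at $B_j$, and vanishes elsewhere. Each of these two reports has mass at most $2p_j$, so $PG^2\le10Jn^{-3/4}$.

Write $H=H(P,P')$. If $H^2\le Jn^{-3/4}$, then \eqref{eq:hell} gives $PG\le8H\sqrt Jn^{-3/8}$, whence $H^2\ge J\log n/(1600n)$. If $H^2>Jn^{-3/4}$, the same bound is immediate for large $n$. Since $J\ge c\log n$, the theorem follows.
\end{proof}

\subsection{Proofs for Section~\ref{sec:general}}

We first construct the selection, for slightly more general random sets.

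\begin{lemma}\label{lem:flat}
Let $\Sigma$ be a random set that is always either a point or a finite union of nondegenerate compact intervals. There is a selection $Y$ of $\Sigma$ whose law has a density $f$ with $f(Y)=\inf_\Sigma f$ almost surely.
\end{lemma}

\begin{proof}
Give the compact subsets of $\R$ the Hausdorff metric. The joint laws of $(\Sigma,Y)$ with the given first marginal and with $Y\in\Sigma$ form a tight, weakly closed set. For a law $Q$ with density $p$,
\[
\int\frac p{1+p}\,d\mu=\inf_g\{Qg^2+\mu(1-g)^2\},
\]
where $g:\R\to[0,1]$ is continuous and equals $1$ outside a compact set. To see this, minimise pointwise and approximate the minimiser $1/(1+p)$ in $L^2(Q+\mu)$. The left side is therefore weakly upper semicontinuous, and some selection $Y$ maximises it. Let $Q$ and $p$ be its law and density.

We claim that $p(Y)\le\essinf_\Sigma p$ almost surely when $\Sigma$ is not a point. Otherwise, for some rationals $0<a<b$, the event
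\[
\{p(Y)>b,\ \mu(\Sigma\cap\{p<a\})>0\}
\]
has probability $\pi>0$. On this event, with probability $\varepsilon$, replace $Y$ by a uniform point of $\Sigma\cap\{p<a\}$. By dominated convergence, the derivative of the objective at $\varepsilon=0$ is at least $\pi\{(1+a)^{-2}-(1+b)^{-2}\}>0$. This is a contradiction.

Now set
\[
f(y)=\max\Big\{p(y),\ \sup_{s>0}\essinf_{[y,y+s]}p,\ \sup_{s>0}\essinf_{[y-s,y]}p\Big\}.
\]
Then $f\ge p$ everywhere, and $f=p$ at Lebesgue points. So $f$ is a density of $Q$ and $f(Y)=p(Y)$ almost surely. If $\Sigma$ is not a point, then $\inf_\Sigma f\ge\essinf_\Sigma p\ge f(Y)$. If it is a point, the conclusion is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:levelset}]
Existence in (i) is Lemma~\ref{lem:flat}. For uniqueness, let $(Y',f')$ be another such pair and let $A=\{f>a,\,f'\le b\}$ with $a>b>0$. Let $E$ be the event that $S$ lies in $\{f>a\}$ and meets $A$. Then $Y^*\in A$ implies $E$, and $E$ implies $Y'\in A$. Hence $a\mu(A)\le P(E)\le b\mu(A)$, and $\mu(A)=0$. By symmetry, $f=f'$ almost everywhere.

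Next suppose that a selection lies in $S^\phi$ and has law $Q\in\mathcal Q(\phi,q,t)$. Then $T(\phi)=Q\phi=q$. For any rule $\phi'$ of finite volume,
\begin{equation}\label{eq:np}
T(\phi')-q\le Q(\phi'-\phi)\le t\mu(\phi'-\phi),
\end{equation}
because $\phi'-\phi$ is positive only on $\{\phi<1\}$ and negative only on $\{\phi>0\}$. So $\phi$ is an oracle rule. This is the sufficiency in (iii).

For (ii), note that $Q^*\{f>0\}=1$, so we can choose $t$ and $\gamma$ with $Q^*\phi_q=q$. Since $\phi_q$ is a nondecreasing function of $f$, we have $Y^*\in S^{\phi_q}$, and sufficiency applies. In the same way, $\{f=\infty\}$ has coverage $Q^*\{f=\infty\}$.

Finally, let $\phi'$ be an oracle rule of positive volume. Then $q>Q^*\{f=\infty\}$. In \eqref{eq:np} with $\phi=\phi_q$ and $Q=Q^*$, the left side is nonnegative and the right side is zero. Equality in the first step gives $Y^*\in S^{\phi'}$ almost surely and $Q^*\phi'=q$. Equality in the second gives $\phi'=1$ on $\{f>t\}$ and $\phi'=0$ on $\{f<t\}$, up to $(Q^*+\mu)$-null sets. Hence $Q^*\in\mathcal Q(\phi',q,t)$.
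\end{proof}

The proof of Theorem~\ref{thm:general} needs three lemmas. The first shows that the selection has a simple density even when it is confined to $S^\phi$. Call a function on an interval \emph{U-shaped} if it is the maximum of a nonincreasing and a nondecreasing function.

\begin{lemma}\label{lem:shape}
Let $P\in\mathcal P_k$ and let $\phi$ have order $M$. There is a selection $Y\in S^\phi$ whose law $R$ has a density $r$ with $r(Y)=\inf_{S^\phi}r$ almost surely. Moreover, there is a set $B$ of at most $k+4M$ points such that, on each component of $\R\setminus B$, $\phi$ is constant and $r$ is U-shaped.
\end{lemma}

\begin{proof}
Let $B$ consist of $\Gamma$ and the endpoints of the intervals defining $\phi$. Let $\Sigma$ be the closure of the interior of $S^\phi$ if that is nonempty, and $\{\min S^\phi\}$ otherwise. The sets $\Sigma$ and $S^\phi$ agree outside $B$. Apply Lemma~\ref{lem:flat} to obtain $Y$, with law $R$ and density $r_0$. When $\Sigma$ is not a point, $r_0(Y)<\infty$, so $Y$ has an absolutely continuous law on that event. It follows that $Y\in S^\phi$ almost surely.

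Fix a component $J=(a,b)$ of $\R\setminus B$. By symmetry, assume that $P(E+s)\ge P(E)$ on $J$. The law $R$ is absolutely continuous on $J$. Indeed, only exact reports could contribute a singular part. Their mass on a compact null set $A\subset J$ is at most their mass on $A+s$ for small $s>0$, which is zero for almost every $s$ by Fubini's theorem.

Fix $u>0$ and put $D=\{r_0>u\}$. Let $a'=\sup\{y\in J:(a,y]\subseteq D\}$, with $a'=a$ if there is no such $y$. Take any $z\in(a',b)\setminus D$ and $0<s<b-z$, and define
\[
A=\{y\in D\cap(a',z):\ y+s\notin D\},\qquad E=\{S\subseteq D\cap(a',z),\ S+s\not\subseteq D\}.
\]
If $Y\in A$, then $S\cap J=\Sigma\cap J\subseteq D$. So $S$ cannot reach $z$, and by the definition of $a'$ it cannot reach $a'$. Thus $S\in E$. Conversely, if $S\in E+s$, then $\Sigma=S$ and $S\not\subseteq D$. Hence $Y\notin D$, while $Y-s\in D\cap(a',z)$, and so $Y\in A+s$. Therefore
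\[
R(A)\le P(E)\le P(E+s)\le R(A+s)\le u\mu(A).
\]
Since $r_0>u$ on $A$ and $\mu(A)<\infty$, this forces $\mu(A)=0$.

Thus every shift by $s<b-z$ carries density points of $D$ in $(a',z)$ to density points of $D$. If $\mu(D\cap(a',z))>0$ for some such $z$, repeated shifts show that $D\cap(a',b)$ is, up to a null set, an interval ending at $b$. Otherwise $D$ is null between $a'$ and the supremum of such $z$, and contains all later points of $J$. In every case $D\cap J$ is, up to a null set, the union of an initial and a final subinterval of $J$, either of which may be empty.

Define $r=\infty$ on $B$ and, for $y\in J$,
\[
r(y)=\max\Big\{\essinf_{(a,y]}r_0,\ \essinf_{[y,b)}r_0\Big\}.
\]
This function is U-shaped and upper semicontinuous on $J$. It is at most $r_0$ at Lebesgue points, and the description of $D$ for rational $u$ shows that $r\ge r_0$ almost everywhere. So $r$ is a density of $R$, and $r(Y)=r_0(Y)$ almost surely.

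If $S$ is not a point and $S^\phi$ meets $J$, then $S^\phi\cap J$ is a nondegenerate interval inside $\Sigma$. On it $r\ge r(Y)$ almost everywhere, and hence everywhere by upper semicontinuity. This proves that $r(Y)=\inf_{S^\phi}r$.
\end{proof}

The second lemma finds a least favourable member of $\mathcal Q(\phi,q,t)$.

\begin{lemma}\label{lem:clip}
Let $R$ have density $r$, let $\phi$ have finite order, and suppose that $\mathcal Q=\mathcal Q(\phi,q,t)$ is nonempty. There are $Q'\in\mathcal Q$ and a version $\psi:\R\to[-1,1]$ of $d(R-Q')/d(R+Q')$ such that
\begin{enumerate}
\item[(a)] on each set $\{\phi=v\}$, $\psi$ is a nondecreasing function of $r$;
\item[(b)] $Qe^{\psi/2}\le Q'e^{\psi/2}$ for every $Q\in\mathcal Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
All members of $\mathcal Q$ equal $t\mu$ on $\{0<\phi<1\}$. Since $Q\phi=q$, they all give the same masses $m_1$ and $m_0$ to $A_1=\{\phi=1\}$ and $A_0=\{\phi=0\}$. We define $Q'$ and a version $\rho\in[0,\infty]$ of $dR/dQ'$ on each region.

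On $\{0<\phi<1\}$, take $Q'=t\mu$ and $\rho=r/t$.

On $A_1$, if $R(A_1)>0$, take $Q'=\max(t\mu,aR)$ and $\rho=\min(r/t,1/a)$. Here $a\ge0$ is chosen by continuity to give mass $m_1$, which is at least $t\mu(A_1)$. If $R(A_1)=0$, let $Q'$ agree on $A_1$ with any member of $\mathcal Q$, and take $\rho=0$.

On $A_0$, if $m_0<t\mu(A_0\cap\{r>0\})$, take $Q'=\min(t\mu,bR)$ and $\rho=\max(r/t,1/b)$, with $b\ge0$ chosen to give mass $m_0$. Otherwise take $Q'=t\mu$ on $A_0\cap\{r>0\}$, spread the remaining mass with density at most $t$ over $A_0\cap\{r=0\}$, and take $\rho=r/t$.

Then $Q'\in\mathcal Q$, and $\psi=(\rho-1)/(\rho+1)$ satisfies (a). On $A_1$, the function $\rho$ has a constant cap, and is below it only where $Q'=t\mu\le Q$. On $A_0$ it has a constant floor, and is above it only where $Q'=t\mu\ge Q$. Since $Q$ and $Q'$ have equal masses on each region, (b) follows.
\end{proof}

The third lemma is a uniform deviation bound with a single logarithm. Let $\mathcal E_v$ consist of the Boolean combinations of five events $E_D$, where each $D$ is a union of at most $v$ intervals. Let $\mathcal G_v$ consist of the functions $G$ of a report with $|G|\le1$ and $\{G\ge u\}\in\mathcal E_v$ for all $u$.

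\begin{lemma}\label{lem:dev}
For every $P$, $v\ge1$ and $x>0$, with probability at least $1-e^{-x}$,
\[
|(P_n-P)G|\le\tfrac14PG^2+K\frac{v\log n+x}{n}\qquad\text{for all }G\in\mathcal G_v .
\]
\end{lemma}

\begin{proof}
\emph{Brackets.} Under any law of the reports, $\mathcal E_v$ can be covered by $(K/\varepsilon)^{Kv}$ brackets of probability at most $\varepsilon\le1$. It suffices to check this for the events $E_D$. Choose $O(v/\varepsilon)$ points so that each open gap between them contains an endpoint of the report with probability at most $\varepsilon/(2v)$. These points and gaps partition $\R$. Round each component $I$ of $D$ inwards and outwards to unions $I^-$ and $I^+$ of cells of the partition. Then $\bigcup_IE_{I^-}\subseteq E_D\subseteq\bigcup_IE_{I^+}$. The two sides differ only if an endpoint of the report falls in one of at most $2v$ gaps. The components are ordered, so there are at most $(K/\varepsilon)^{Kv}$ possible roundings.

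\emph{Nested containers.} We treat the positive and negative parts of $G$ separately. So let $G=\int_0^1\one_{A_u}du$, where $A_u\in\mathcal E_v$ decreases in $u$. Put $J=\lceil\log_2n\rceil$ and let $F_J$ be the whole space. For $i=J-1,\dots,0$, use brackets of size $1/8$ under $P(\,\cdot\mid F_{i+1})$ to choose $F_i$ with
\[
A_{2^{-i-1}}\subseteq F_i\subseteq F_{i+1},\qquad P(F_i)\le P(A_{2^{-i-1}})+\tfrac18P(F_{i+1}).
\]
If $P(F_{i+1})=0$, take $F_i=F_{i+1}$. The sequence $(F_i)$ belongs to a fixed family of size at most $e^{KvJ}$.

Let $\sigma^2=\sum_{i<J}4^{-i}P(F_i)$. Since $G\ge u$ on $A_u$, we have $\sum_i4^{-i}\one_{A_{2^{-i-1}}}\le\frac{16}3G^2$. Hence $\sigma^2\le\frac{16}3PG^2+\frac12\sigma^2+\frac124^{-J}$, and so
\begin{equation}\label{eq:sigma}
\sigma^2\le11PG^2+n^{-2}.
\end{equation}
Splitting the integral over $u$ dyadically gives $|(P_n-P)G|\le1/n+Z$, where
\[
Z=\sum_{i<J}2^{-i-1}\sup_{A\in\mathcal E_v}|(P_n-P)(A\cap F_i)|.
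\]

\emph{A fixed sequence.} The bracketing maximal inequality \citep[Theorem 2.14.2]{vw} bounds the expected supremum of $\sqrt n\,|P_n-P|$ over a class with envelope $F$ by
\[
K\|F\|_2\int_0^1\sqrt{1+\log N_{[\,]}(\varepsilon\|F\|_2)}\,d\varepsilon ,
\]
where norms and bracketing numbers are taken in $L^2(P)$. With envelope $\one_{F_i}$ this is at most $K\sqrt{vP(F_i)}$. By the Cauchy--Schwarz inequality, $\mathbb EZ\le K\sigma\sqrt{vJ/n}$.

The variable $Z$ is the supremum of $(P_n-P)g$ over the functions $g=\sum_i\pm2^{-i-1}\one_{A^{(i)}\cap F_i}$ with $A^{(i)}\in\mathcal E_v$. These satisfy $|g|\le1$ and $Pg^2\le\sigma^2$. For such a class, Talagrand's inequality \citep{bousquet} gives $Z\le2\mathbb EZ+\sigma\sqrt{2y/n}+Ky/n$ with probability at least $1-e^{-y}$.

Take $y=x+KvJ$ and a union bound over the sequences. Then $Z\le\sigma^2/44+Ky/n$ for all of them, and \eqref{eq:sigma} completes the proof.
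\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\emph{Validity.} On an extended probability space, attach to each report an independent copy $Y_i^*$ of the selection in Theorem~\ref{thm:levelset}. We can write $Y_i^*=F^{-1}(V_i)$, where $F^{-1}$ is the quantile function of $Q^*$ and the $V_i$ are independent uniforms. If $h\in\mathcal H_j$, then $h\circ F^{-1}$, extended by $-1$, is also in $\mathcal H_j$.

Suppose that $Y_i^*\in S_i^\phi$ for all $i$ and that $Q^*\in\mathcal Q(\phi,q,t)$. Then
\[
\Lambda_j(\phi,q,t)\le\sup_{h\in\mathcal H_j}\Big\{\sum_ih(Y_i^*)-n\log Q^*e^h\Big\}\le W_j .
\]
These two conditions hold almost surely for each oracle rule of positive volume. They hold for all the $\phi_q$ at once when $f(Y_i^*)=\inf_{S_i}f$ for all $i$. The event that $W_j\le c_j$ for all $j$ has probability at least $1-\delta$, which proves (i).

\emph{Critical values.} For $h\in\mathcal H_j$, put $G=(h-\int_0^1h)/2$. Since $e^{2G}\ge(1+G)^2$, we have $\log\int_0^1e^{2G}\ge\frac12\int_0^1G^2$. Lemma~\ref{lem:dev}, applied to exact uniform reports, therefore gives
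\begin{equation}\label{eq:crit}
c_j\le K\{j\log n+\log(1/\delta)\}.
\end{equation}

\emph{Accuracy.} Apply Lemma~\ref{lem:dev} for every $v$, with $x=\log\{v(v+1)/\delta\}$. With probability at least $1-\delta$, for all $v$ and all $G\in\mathcal G_v$,
\begin{equation}\label{eq:good}
P_nG\ge PG-\tfrac14PG^2-\varepsilon_v,\qquad\varepsilon_v=K\{v\log n+\log(1/\delta)\}/n .
\end{equation}
The rest of the argument is deterministic. Let $\phi=(1-\gamma)\one_C+\gamma\one_{C'}$ have order $M$ and belong to $\mathcal R_n^\star(q)$, with threshold $t$. Take any $\bar P\in\mathcal P_k$ and put $b=H(P,\bar P)$. Apply Lemma~\ref{lem:shape} to $\bar P$ to obtain $Y$, $R$ and $r$. Then apply Lemma~\ref{lem:clip} to obtain $Q'$ and $\psi$.

The function $h=\psi/2$ is U-shaped on each component of $\R\setminus B$. So $h\in\mathcal H_j$ with $j=3(k+4M)+2$. Let $G(S)=\inf_{S^\phi}h$. With $D=\{h\ge u\}$,
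\[
\{G\ge u\}=E_{C\cap D}\ \cup\ (E_{C\cup(C'\cap D)}\setminus E_C)\ \cup\ (E_{C'\cup D}\setminus E_{C'}).
\]
Thus $G\in\mathcal G_v$ with $v=j+2M$.

The rule $\phi$ is constant on $S^\phi$, so $h$ is a nondecreasing function of $r$ there. Hence $G(S)=h(Y)$ almost surely under $\bar P$. In particular $\bar PG=Rh$ and $\bar PG^2=Rh^2$. By \eqref{eq:hell}, $PG\ge Rh-\frac12Rh^2-3b^2$ and $PG^2\le2Rh^2+2b^2$. So \eqref{eq:good} gives
\[
P_nG\ge Rh-Rh^2-4b^2-\varepsilon_v .
\]
By Lemma~\ref{lem:clip}(b) and $e^h\le1+h+h^2$, we also have $\log\sup_QQe^h\le Q'h+Q'h^2$.

Put $\Delta=(R-Q')\psi=(R+Q')\psi^2$, which is at least $H^2(R,Q')$. Combining the last two bounds,
\begin{equation}\label{eq:final}
\frac{c_j}n\ge\frac{\Lambda_j(\phi,q,t)}n\ge(R-Q')h-(R+Q')h^2-4b^2-\varepsilon_v=\frac\Delta4-4b^2-\varepsilon_v .
\end{equation}

It remains to turn $Q'$ into a law of reports. Consider the conditional law of $S$ given $Y=y$ under $\bar P$. For $R$-almost every $y$ it is concentrated on reports with $y\in S^\phi$. At the other $y$, redefine it as the exact report $\{y\}$. This kernel maps $R$ to $\bar P$. Let $P'$ be the image of $Q'$. Then $H^2(\bar P,P')\le H^2(R,Q')\le\Delta$, and $\phi$ is an oracle rule for $P'$ at level $q$ by Theorem~\ref{thm:levelset}(iii). Hence $d_q^\star(P,\phi)\le2b^2+2\Delta$. Now use \eqref{eq:crit} and \eqref{eq:final}, and take the infimum over $k$ and $\bar P$.
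\end{proof}

\subsection{Proofs for Section~\ref{sec:conseq}}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
We work on the event in the proof of Theorem~\ref{thm:threshold}. Every $C\in\mathcal R_n(q)$ then satisfies \eqref{eq:pop}, and $\eta\to0$.

(i) Put $D_u=\{f>u\}$. Then $T(D_u)=Q^*(D_u)$, and $Q^*(D_t)=q$. By \eqref{eq:np}, $T(C)-q\le t\{\mu(C)-\mu(D_t)\}$. For $u<t$ we have $T(D_u)-q\ge u\{\mu(D_u)-\mu(D_t)\}$. The first two bounds in \eqref{eq:pop} therefore give $|\mu(C)-\mu(D_t)|=O(\eta)$.

For large $n$, choose $u$ near $t$ with $\mu(D_u)=\mu(C)$, and let $z=\mu(D_u\setminus C)=\mu(C\setminus D_u)$. For $u'$ slightly above $u$, the closure of $D_{u'}$ is a competitor. A report that lies in $C$ but not in $D_{u'}$ has $Y^*\in C\setminus D_{u'}$. So this competitor has $\ell\le u'\mu(C\setminus D_{u'})$. Letting $u'\downarrow u$ in the last bound of \eqref{eq:pop} gives
\[
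\int_{D_u\setminus C}(f-u)\,d\mu\le Q^*(D_u)-Q^*(C)\le T(D_u)-T(C)\le8\eta\sqrt{uz}+16\eta^2 .
\]
By the Lipschitz condition, the left side is at least a positive multiple of $z^2$. Hence $z=O(\eta^{2/3})$. Since $\mu(D_u\triangle D_t)=O(\eta)$, the claim follows.

(ii) For small $\eta$, no value of $T$ lies in $[q-4\eta,q+5\eta]$. By \eqref{eq:pop}, $T(C)>q$ and $C^*$ is not a competitor of $C$. So $C$ is an oracle, and $C=C^*$.

(iii) Suppose that, along a sequence with $\eta\to0$, sets $C_n$ satisfy \eqref{eq:pop} and have the wrong number of components. There are at most $1/w$ components. Passing to a subsequence, we may assume that their number is fixed and that they converge to intervals $I_1,\dots,I_L$ of length at least $w$ with disjoint interiors.

The reverse Fatou lemma gives $\sum_iT(I_i)\ge q$. The second bound in \eqref{eq:pop} and the hypothesis on nearby volumes give $\sum_i\mu(I_i)\le\mu(C^*)$. By uniqueness, $\bigcup_iI_i=C^*$. If two of the $I_i$ touched at a point $y$, then
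\[
\sum_iT(I_i)\le T(C^*)-P(S\subseteq C^*,\,Y^L<y<Y^U)<q,
\]
which is impossible. So the $I_i$ are the components of $C^*$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cov}]
(i) The joint law of the $N$ nearest reports is within total variation distance $\sqrt N\omega_N\le\delta$ of $P_x^N$.

(ii) Let $b=\delta/\sqrt{N+1}$. Choose $P'$ for which the given set or rule is an oracle and $H(P_x,P')\le b/4$. Define
\[
g_u=\sqrt{P_u}+\Big(1-\frac{\omega(u,x)}b\Big)_+\big(\sqrt{P'}-\sqrt{P_x}\big),\qquad P'_u=\frac{g_u^2}{\|g_u\|^2}.
\]
The map $u\mapsto g_u$ is $\frac34$-Lipschitz for $\omega$, and $\|g_u\|\ge\frac34$. Normalisation is $\frac43$-Lipschitz on $\{\|g\|\ge\frac34\}$, and taking absolute values does not increase distances. So the family $(P'_u)$ satisfies \eqref{eq:smooth}, with $P'_x=P'$ and $H(P'_u,P_u)\le b/3$.

By the choice of $N$, we have $\omega_i>b$ for $i>N$. Only the $N$ nearest observations therefore change their law, and the two laws of the sample differ by at most $\sqrt Nb/3\le\delta$ in total variation. The region contains the candidate with probability at least $1-2\delta$ under $(P'_u)$, and hence with probability at least $1-3\delta$ under $(P_u)$.
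\end{proof}

\end{document}
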